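# Parametric Complexity of the Uniform-Cost Task Allocation Problem on Multicore Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the uniform-cost task allocation problem, $n$ tasks with arbitrary execution costs are placed on $m$ computing nodes. Every two tasks pay an intranode cost $I_0$ if they share a node and an internode cost $c_0$ otherwise. We ask how many breakpoints the optimal cost can have as $I_0$ varies. We prove that (1) in the range $I_0>c_0$, the maximum is exactly the height of the dominance order on partitions of $n$ into at most $m$ parts, which is $\frac13(2n)^{3/2}+O(n)$ for $m\ge n$; and (2) in the range $I_0<c_0$, the maximum is $\lfloor n/2\rfloor$ for two nodes, $\Theta(n^2/\sqrt{\log n})$ for three, $\Theta(n^2)$ for five or more, and $\binom n2-\frac13(2n)^{3/2}+O(n^{5/4})$ for $m\ge5n^2$. For four nodes a gap of $\sqrt{\log n}$ remains in (2). We also show that, for $I_0<c_0$, the problem is W[1]-hard in $m$, and that its three-node case has a truly subquadratic algorithm if and only if min-plus convolution has one.

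## 1. Introduction

Tasks on a multicore cluster pay for communication even when they share a node. Yang [1] included this intranode cost in the task allocation problem and called the version with uniform communication costs the UCNTAP. It is a minimum cost flow problem whose costs are convex for $I_0>c_0$ and concave for $I_0<c_0$.

The intranode cost reflects contention and is rarely known exactly. It is therefore natural to keep a list of allocations containing an optimal one for every value of $I_0$. This raises two questions: (1) how long can the shortest such list be, and (2) does the answer depend on which side of the threshold $I_0=c_0$ we consider?

The length of the list is one more than the number of breakpoints of the optimal cost. Each slope of that function counts the pairs of tasks sharing a node, so there are at most $\binom n2$ breakpoints. We determine the worst case as follows.

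| Number of nodes | $I_0>c_0$ | $I_0<c_0$ |
|---|---|---|
| $m=2$ | $\lfloor n/2\rfloor$ | $\lfloor n/2\rfloor$ |
| $m=3$ | $n-1$ | $\Theta(n^2/\sqrt{\log n})$ |
| $m=4$ | $3n/2+O(1)$ | $\Omega(n^2/\sqrt{\log n})$ and $O(n^2)$ |
| fixed $m\ge5$ | $(m-1)n/2+O(1)$ | $\Theta(n^2)$ |
| $m\ge5n^2$ | $\frac13(2n)^{3/2}+O(n)$ | $\binom n2-\frac13(2n)^{3/2}+O(n^{5/4})$ |

For $I_0>c_0$ we obtain an exact formula for all $n$ and $m$. For $I_0<c_0$, an instance with three nodes has only $3n$ execution costs, yet a constant fraction of all arithmetically possible slopes can occur in it.

Section 2 reviews related work and Section 3 fixes notation. Section 4 proves the bounds in the table. Section 5 derives consequences for algorithms, and Section 6 concludes.

## 2. Related Work

Network flow methods for task allocation go back to Stone [2]. Fernandez de la Vega and Lamari [3] studied constant internode cost without intranode cost, which is equivalent to the UCNTAP with $I_0<c_0$. They gave polynomial algorithms for each fixed $m$ and an approximation scheme. Yang [1] solved the UCNTAP in polynomial time for $I_0\ge c_0$. We do not use the extension to nonuniform costs claimed in [1, Theorem 4]. It would imply P = NP, since nonuniform intranode costs express graph colouring.

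Parametric task allocation was studied for two processors by Stone [4] and Gusfield [5], and for communication graphs of bounded treewidth by Fernández-Baca and Medepalli [6]. Carstensen [7] showed that general parametric network problems can have exponentially many breakpoints. For the UCNTAP we know of no earlier upper bound beyond counting possible slopes, and no superlinear lower bound.

Several of our tools are known. Greene and Kleitman [8] determined the longest chains in the dominance order. Lemma 1 is the case of their result that we need, with a short proof included. The exchange argument in Theorem 2 is standard in discrete convex analysis [9]. Reznick [10] studied the possible sums of squares of the parts of a partition. The new point in Theorem 5 is that nearly all of them occur as optima of a single instance. Identity (4) expresses the Hodge decomposition on a complete graph; see [11].

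Euclidean norm maximization over zonotopes was recently shown to be W[1]-hard in the dimension [12, 13]. These are the closest results to Theorem 6. They allow arbitrary generators, whereas moving a task changes the load vector only by a difference of two unit vectors.

## 3. Preliminaries

An allocation $Z=(z_1,\dots,z_n)$ places task $i$ on node $z_i\in\{1,\dots,m\}$. Let $e_{iq}$ be the execution cost of task $i$ on node $q$, and let $x_q$ be the number of tasks on node $q$. We call $x$ the *load vector* and put

$$E(Z)=\sum_i e_{iz_i},\qquad \Phi(x)=\sum_q\binom{x_q}{2}=\frac{|x|^2-n}{2}.$$

With $\lambda=I_0-c_0$, the total cost of $Z$ is $c_0\binom n2+E(Z)+\lambda\Phi(x)$. We therefore study the concave piecewise linear function

$$F(\lambda)=\min_Z\,\bigl(E(Z)+\lambda\Phi(x)\bigr).\tag{1}$$

Let $B^+(n,m)$ and $B^-(n,m)$ be the largest numbers of breakpoints of $F$ in $\lambda>0$ and in $\lambda<0$, respectively, over all instances with at most $n$ tasks and at most $m$ nodes.

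The number of breakpoints on either side is unchanged if we add a constant to all execution costs or scale them by a positive factor. So the requirements $e_{iq}\ge0$ and $I_0\ge0$ impose no restriction for any fixed $c_0>0$. To *forbid* a node for a task means to assign a cost so large that no optimal allocation uses it in the bounded range of $\lambda$ under consideration.

If all allocations optimal at $\lambda$ have the same value of $\Phi$, that value is $F'(\lambda)$. Exhibiting $h+1$ distinct slopes on one half-line thus proves that it contains at least $h$ breakpoints. Conversely, there are fewer breakpoints than possible values of $\Phi$.

We write $\mathbf 1_q$ for the $q$th unit vector, and we use three classical facts.

- The number $L(X)$ of integers in $[0,X]$ of the form $a^2+ab+b^2$ with $a,b\in\mathbb Z$ is $\Theta(X/\sqrt{\log X})$ [14].
- Every positive integer congruent to $1$ modulo $4$ is a sum of three squares [15].
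- Every nonnegative integer is a sum of four squares [15].

## 4. Main Results

### 4.1. Analysis of Load Transfers

A *transfer* replaces $x$ by $x-\mathbf 1_p+\mathbf 1_q$, where $x_p\ge x_q+2$. It lowers $\Phi$ by $x_p-x_q-1\ge1$. Let $H(n,m)$ be the largest number of consecutive transfers on load vectors with $m$ entries and sum $n$. This is the height of the dominance order on partitions of $n$ into at most $m$ parts.

We may keep the vectors nonincreasing by always choosing $p$ last among the nodes of its load and $q$ first among the nodes of its load. Then $p<q$.

**Lemma 1** (cf. [8]). *Let $a_0\le a_1\le\cdots$ list, with multiplicity, the sums $q+j$ over integers $0\le q<m$ and $j\ge0$. Then*

$$H(n,m)=\sum_{i=0}^{n-1}\bigl(a_i-\lfloor i/m\rfloor\bigr).\tag{2}$$

*Proof.* For a load vector $k$, put
$$\Psi(k)=\Phi(k)+\sum_q(q-1)k_q=\sum_q\sum_{j=0}^{k_q-1}(q-1+j).$$
The right side of (2) equals $\min\Psi-\min\Phi$.

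(1) *Upper bound.* Write $k\succeq y$ if every prefix sum of $k$ is at least the corresponding prefix sum of $y$. For nonincreasing $y$, define
$$\rho(y)=\min\{\Psi(k):k\succeq y\}-\Phi(y).$$
A longest sequence of transfers starts at $(n,0,\dots,0)$, where $\rho=0$. It ends at the balanced vector, whose entries differ by at most one. There $\rho=\min\Psi-\min\Phi$, because sorting does not increase $\Psi$ and every nonincreasing load vector dominates the balanced one. It suffices to show that a transfer $y'=y-\mathbf 1_p+\mathbf 1_q$ raises $\rho$ by at least one.

Let $k'$ attain the minimum for $y'$. The prefix sums of $y$ and $y'$ differ only at $p,\dots,q-1$, where those of $y$ are larger by one. If the inequality between the prefix sums of $k'$ and $y'$ is strict at all these indices, take $k=k'$.

Otherwise, let $a\le b$ be the first and last of these indices with equality, and take $k=k'+\mathbf 1_a-\mathbf 1_{b+1}$. The equalities give $k'_a\le y'_a\le y_p-1$ and $k'_{b+1}\ge y'_{b+1}\ge y_q+1$. Moreover,
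$$\Psi(k)-\Psi(k')=a-b+k'_a-k'_{b+1}.$$

In both cases $k\succeq y$ and $\Psi(k)-\Psi(k')\le y_p-y_q-2$. Since $\Phi(y)-\Phi(y')=y_p-y_q-1$, we obtain $\rho(y)\le\rho(y')-1$.

(2) *Lower bound.* Starting from $(n,0,\dots,0)$, make transfers with $q=p+1$ as long as possible. This reaches some vector $k$ after exactly $\sum_q(q-1)k_q$ steps. The loads occurring in $k$ form an interval $[l,u]$ of integers.

While $u\ge l+2$, pass one unit from a node of load $u$ successively through nodes of loads $u-2,u-3,\dots,l$. Each step lowers $\Phi$ by exactly one, and afterwards the loads again form an interval. The process ends at a balanced vector after $\Psi(k)-\min\Phi\ge\min\Psi-\min\Phi$ transfers in total. □

The function $H$ is nondecreasing in $m$ by definition, and in $n$ because $a_i\ge\lfloor i/m\rfloor$. For $i\ge\binom m2$ we have $a_i=\lfloor(i+\binom m2)/m\rfloor$, so $H(n,m)=(m-1)n/2+O(1)$ for fixed $m$. If $m\ge n$ and $n=\binom{t+1}2+r$ with $0\le r\le t$, then
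$$H(n,m)=\frac{t^3-t}{3}+rt=\frac13(2n)^{3/2}+O(n).$$

### 4.2. Parametric Complexity for $I_0>c_0$

**Theorem 2.** *For all $n,m\ge1$, $B^+(n,m)=H(n,m)$.*

*Proof.* (1) *Obtaining a transfer from a tie.* Fix $\lambda>0$, and call a load vector optimal if it belongs to an optimal allocation. Suppose that $x$ is optimal and that some optimal $x'$ has $\Phi(x')<\Phi(x)$. We claim that some transfer from $x$ gives an optimal vector.

Choose such an $x'$ nearest to $x$ in the $\ell_1$ norm, and let $Z,Z'$ be corresponding optimal allocations. Draw an arc $z_i\to z'_i$ for each task $i$. At each node $p$, outdegree minus indegree equals $x_p-x'_p$. Hence there is a directed path from some $p$ with $x_p>x'_p$ to some $q$ with $x_q<x'_q$.

Exchange the placements of the tasks on this path between $Z$ and $Z'$. This preserves the sum of the two execution costs. The new load vectors are $u=x-\mathbf 1_p+\mathbf 1_q$ and $u'=x'+\mathbf 1_p-\mathbf 1_q$, and
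$$\Phi(u)+\Phi(u')-\Phi(x)-\Phi(x')=(x'_p-x_p)+(x_q-x'_q)+2\le0.$$
So both new allocations are optimal. Since $u'$ is nearer to $x$ than $x'$ is, $\Phi(u')\ge\Phi(x)$. It follows that $\Phi(u)\le\Phi(x')<\Phi(x)$. This means $x_p\ge x_q+2$, which proves the claim.

(2) *Upper bound.* Start with a vector that is optimal on the first linear piece of $F$ in $\lambda>0$. At the next breakpoint, apply the claim until $\Phi$ is least among the optimal vectors. This takes at least one transfer, and the resulting vector is optimal throughout the following piece. Continuing in this way gives a sequence with at least one transfer per breakpoint.

(3) *Realizing a longest sequence.* Let $y^0,\dots,y^h$ be a transfer sequence of nonincreasing vectors with $h=H(n,m)$. Choose $Z^0$ with load vector $y^0$. Obtain $Z^t$ from $Z^{t-1}$ by moving one task according to the $t$th transfer. Tasks move only to nodes of larger index, so no task visits a node twice.

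Let $M=n^3+1$. Give each placement in $Z^0$ cost $0$, the placement created at step $t$ cost $M^t$, and every other placement cost $M^{h+1}$.

Fix $0\le t\le h$ and put $y=y^t$. At $\lambda=2nM^t$, the objective in (1) for $Z^t$ is at most
$$nM^t+\lambda\Phi(y)\le n^3M^t<M^{t+1}.$$
Thus an optimal allocation $Z$ puts every task on a node that the task has visited by step $t$. In particular $z_i\le z_i^t$. As $y$ is nonincreasing, the load vector $x$ of $Z$ satisfies
$$\langle x,y\rangle=\sum_i y_{z_i}\ge\sum_i y_{z_i^t}=|y|^2,$$
and therefore $|x|^2\ge|y|^2+|x-y|^2$.

If $x\ne y$, then $\Phi(x)\ge\Phi(y)+1$, and $Z$ is worse than $Z^t$ because $\lambda>nM^t$. Hence $F'(\lambda)=\Phi(y^t)$. These $h+1$ slopes are distinct. □

### 4.3. Parametric Complexity for $I_0<c_0$

Below the threshold, the UCNTAP can express arbitrary functions of the differences between loads. For integers $m\ge2$ and $R\ge1$, let
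$$U=\{u\in\mathbb Z^m:\ u_m=0,\ |u_p-u_q|\le R\text{ for all }p,q\}.$$
Given functions $g_{pq}:\{-R,\dots,R\}\to\mathbb Z$ for $p<q$, define on $U$
$$g(u)=\sum_{p<q}g_{pq}(u_p-u_q),\qquad D(u)=\sum_{p<q}(u_p-u_q)^2.$$

**Lemma 3.** *Let $G,\theta_0$ be nonnegative integers with $|g_{pq}|\le G$ for all $p<q$. Put $A=m^2(G+\theta_0R^2)+1$. There is an explicit instance with $m$ nodes and $m(m-1)R$ tasks, with explicit constants $C_0$ and $\Phi_0$, such that for $0\le\theta\le\theta_0$ and $\lambda=-2A-2\theta/m$,*

$$F(\lambda)=C_0+\lambda\Phi_0+\min_{u\in U}\bigl(g(u)-\theta D(u)\bigr).\tag{3}$$

*Every optimal allocation has $\Phi=\Phi_0+mD(u)/2$ for some minimizer $u$.*

*Proof.* (1) *Constructing the tasks.* Put $h_{pq}(d)=Amd^2+g_{pq}(d)$. Its second differences are at least $2Am-4G>0$. For each $p<q$, create $2R$ tasks indexed by $j=-R+1,\dots,R$. Task $j$ costs $h_{pq}(j)-h_{pq}(j-1)$ on $p$, costs $0$ on $q$, and is forbidden elsewhere.

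Suppose that $R+d_{pq}$ of these tasks are on $p$. By convexity, their least execution cost is $h_{pq}(d_{pq})-h_{pq}(-R)$. Set $d_{qp}=-d_{pq}$ and $\sigma_p=\sum_{q\ne p}d_{pq}$. Then $x_p=(m-1)R+\sigma_p$ and $\sum_p\sigma_p=0$, so
$$\Phi=\Phi_0+\frac12\sum_p\sigma_p^2,\qquad \Phi_0=m\binom{(m-1)R}{2}.$$

(2) *Cancelling the communication cost.* We use the identity

$$\Delta(d):=\sum_{p<q<r}(d_{pq}+d_{qr}+d_{rp})^2=m\sum_{p<q}d_{pq}^2-\sum_p\sigma_p^2.\tag{4}$$

Indeed, on both sides each $d_{pq}^2$ has coefficient $m-2$, and each $d_{pq}d_{pr}$ with $q\ne r$ has coefficient $-2$. With $C_0=-\sum_{p<q}h_{pq}(-R)$, the least objective value for given $d$ is therefore
$$C_0+\lambda\Phi_0+\Bigl(A+\frac\theta m\Bigr)\Delta(d)+\sum_{p<q}\bigl(g_{pq}(d_{pq})-\theta d_{pq}^2\bigr).$$
The last sum has absolute value less than $A/2$, and $\Delta(d)$ is a nonnegative integer. So every minimizer has $\Delta(d)=0$. This holds exactly when $d_{pq}=u_p-u_q$ for some $u\in U$, namely $u_p=d_{pm}$ for $p<m$. In that case (4) gives $\sum_p\sigma_p^2=mD(u)$. □

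**Theorem 4.** *We have $B^-(n,2)=\lfloor n/2\rfloor$ and $B^-(n,3)=\Theta(n^2/\sqrt{\log n})$. Uniformly for $m\ge5$, we have $B^-(n,m)=\Theta(n^2)$.*

*Proof.* (1) *Two nodes.* Here $\Phi$ has $\lfloor n/2\rfloor+1$ possible values. To realize them all, forbid node 2 for $\lceil n/2\rceil$ tasks. Let the $t$th remaining task cost $M^t$ on node 1 and $0$ on node 2, where $M=n^3+1$. Moving any of these tasks to node 1 raises $\Phi$ by between $1$ and $n$. So at $\lambda=-2M^t$, where $0\le t\le\lfloor n/2\rfloor$, the optimum moves exactly the first $t$ of them.

(2) *Three nodes, upper bound.* With $a=x_1-x_2$ and $b=x_2-x_3$,
$$6\Phi+3n-n^2=\sum_{p<q}(x_p-x_q)^2=2(a^2+ab+b^2)\le2n^2.$$
Thus $\Phi$ takes at most $L(n^2)$ values.

(3) *Three nodes, lower bound.* Apply Lemma 3 with $R=\lfloor n/6\rfloor$, $\theta_0=6R^2$ and $g_{pq}(d)=2d^4$. Write $a=u_1-u_2$ and $b=u_2-u_3$. The classical identity of Candido,
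$$2\bigl(a^4+b^4+(a+b)^4\bigr)=\bigl(a^2+b^2+(a+b)^2\bigr)^2,$$
says that $g=D^2$. If $D_0$ is a value of $D$ on $U$ and $\theta=2D_0$, then
$$g-\theta D=(D-D_0)^2-D_0^2.$$
All minimizers have $D=D_0$, so every value of $D$ gives its own slope. Every integer pair $(a,b)$ with $2(a^2+ab+b^2)\le R^2$ comes from a point of $U$. Hence there are at least $L(R^2/2)$ slopes.

(4) *Five or more nodes.* The upper bound is $\binom n2$, and for the lower bound it suffices to take $m=5$. Let $R=\lfloor n/20\rfloor$, $\theta_0=5R^2$ and $K=16R^3+1$. Apply Lemma 3 with
$$g_{pq}(d)=d^4-Kd^2\quad(p<q\le4),\qquad g_{p5}(d)=4Kd^2-4d^4\quad(p\le4).$$
Put $s_j=u_1^j+\dots+u_4^j$, and recall that $u_5=0$. Expansion gives
$$\sum_{p<q\le4}(u_p-u_q)^2=4s_2-s_1^2,\qquad \sum_{p<q\le4}(u_p-u_q)^4=4s_4-4s_1s_3+3s_2^2.$$
Consequently $D=5s_2-s_1^2$, and
$$g-\theta D=\bigl[(K+\theta)s_1^2-4s_1s_3\bigr]+\bigl[3s_2^2-5\theta s_2\bigr].$$
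Since $|s_3|\le4R^3$, the first bracket is positive unless $s_1=0$.

Let $V$ be a value of $s_2$ attained on $U$ with $s_1=0$, and take $\theta=6V/5\le\theta_0$. The second bracket becomes $3(s_2-V)^2-3V^2$. All minimizers thus have $s_1=0$ and $D=5V$, so each such $V$ gives its own slope.

Finally, for integers $a,b,c$, the vector
$$u=(a+b+c,\ a-b-c,\ b-a-c,\ c-a-b,\ 0)$$
has $s_1=0$ and $s_2=4(a^2+b^2+c^2)$. It lies in $U$ whenever $2s_2\le R^2$. By the three-square theorem, this yields at least $\lfloor R^2/32\rfloor$ values of $V$. □

With enough nodes, we can also determine the leading constant and the second-order term.

**Theorem 5.** *Uniformly for $m\ge5n^2$,*
$$B^-(n,m)=\binom n2-\frac13(2n)^{3/2}+O(n^{5/4}).$$

*Proof.* Assume that $n$ is large.

(1) *Upper bound.* Using fewer than $n$ tasks produces no additional values of $\Phi$, since nodes of load one can be appended. Let $k_0=\lceil\sqrt{2n}\rceil$. If the largest load is $n-k$ with $k<k_0$, then $0\le\Phi-\binom{n-k}2\le\binom k2$. Otherwise, convexity gives
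$$\Phi\le\binom{n-k_0}2+\binom{k_0}2=\binom n2-k_0(n-k_0).$$
The number of values of $\Phi$ is therefore at most
$$\binom n2-k_0(n-k_0)+1+\binom{k_0}3+k_0=\binom n2-\frac13(2n)^{3/2}+O(n).$$

(2) *Choosing block sizes.* Put $b=\lceil2\log_2n\rceil$, $\ell=2b+1$ and $a=\ell+\lceil2n^{1/4}\rceil$. Consider all integer pairs $(s,j)$ with
$$\ell\le s\le n-8a-\ell,\qquad 0\le j<\min\Bigl\{s,\ \binom k2-\binom\ell2\Bigr\},\qquad\text{where }k=n-8a-s.$$
Write $j+\binom\ell2=\binom r2+j'$ with $0\le j'<r$. Then $\ell\le r<k$ and $r\le2\sqrt n$. Next write $j'=v_1^2+\dots+v_4^2$ with integers $0\le v_i\le2n^{1/4}$.

The ten sizes $s,\ r,\ a\pm v_1,\dots,a\pm v_4$ are all at least $\ell$, and their sum is at most $n$. Since $\binom{a+v}2+\binom{a-v}2=2\binom a2+v^2$, ten blocks of these sizes together with singletons have
$$\Phi=\binom s2+j+\binom\ell2+8\binom a2.$$
These values are distinct for distinct pairs, because $0\le j<s$. Call them $\phi_1,\dots,\phi_N$. We have $N\le\binom n2$ and
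$$N\ge\sum_{s=\ell}^{n-8a-\ell}s-\sum_{k\ge0}\max\Bigl\{0,\ n+\binom\ell2-\binom k2\Bigr\}=\binom n2-\frac13(2n)^{3/2}-O(n^{5/4}).$$

(3) *Constructing partitions that cannot be mixed.* Reserve ten tasks $\alpha_1,\dots,\alpha_{10}$ and nine further disjoint sets of tasks $K_1,\dots,K_9$, each identified with $\{1,\dots,b\}$. Choose distinct subsets $T_1,\dots,T_N$ of $\{1,\dots,b\}$.

For each $t\le N$, form a partition $P_t$ of the tasks as follows. For $1\le i\le10$, its $i$th block contains

- the task $\alpha_i$;
- the copy of $T_t$ in $K_i$, if $i\le9$;
- the copy of the complement of $T_t$ in $K_{i-1}$, if $i\ge2$.

This uses every reserved task once and puts at most $\ell$ tasks in each block. Fill the blocks with unreserved tasks up to the sizes chosen for $\phi_t$, and leave the remaining tasks as singletons.

Let $\mathcal S$ consist of these $10N$ distinct blocks and the singletons of all unreserved tasks. Then $|\mathcal S|\le5n^2$. A partition of the tasks into members of $\mathcal S$ has exactly one block containing $\alpha_i$, say the $i$th block of $P_{t_i}$. Covering $K_i$ exactly once forces $t_i=t_{i+1}$. Hence $P_1,\dots,P_N$ are the only such partitions.

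(4) *Assigning execution costs.* Let $w(S)=\phi_t^2$ if $S$ is the first block of $P_t$, and $w(S)=0$ otherwise. Create one node for each $S\in\mathcal S$. On this node a task in $S$ costs $A(|S|-1)+w(S)/|S|$, and all other tasks are forbidden.

At $\lambda=-2A-\theta$, this node with load $x$ contributes
$$Ax(|S|-x)+\frac{x\,w(S)}{|S|}-\theta\binom x2$$
to the objective. For $A$ sufficiently large and all $0\le\theta\le n^2$, every node is therefore empty or full in an optimal allocation. That allocation is some $P_t$ and has objective value $\phi_t^2-\theta\phi_t$. At $\theta=2\phi_t$, the unique optimum is $P_t$. Thus all $N$ slopes occur. □

## 5. Discussing Solutions to the UCNTAP

The method of Eisner and Severance [16] finds $B$ breakpoints with $O(B+1)$ optimizations at fixed parameter values. By Theorem 2, the whole range $I_0>c_0$ can thus be solved with $O(H(n,m)+1)$ runs of the flow algorithm in [1].

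For $I_0<c_0$, a single instance can be solved in time $n^{O(m)}$ by enumerating the load vectors. The next theorem shows that, under standard assumptions, the exponent must grow with $m$. It applies in particular to the problem of [3].

**Theorem 6.** *The UCNTAP with $I_0=0<c_0$ and polynomially bounded integer costs is W[1]-hard with parameter $m$. Under the Exponential Time Hypothesis, it has no $f(m)n^{o(m)}$-time algorithm for any computable $f$.*

*Proof.* Deciding whether a graph on $\{1,\dots,N\}$ has a $k$-clique is W[1]-hard, and under the hypothesis it has no $f(k)N^{o(k)}$-time algorithm [17].

Use the Sidon labelling $a_v=v+2Nv^2$. A nonzero difference $a_v-a_w$ determines $v-w$ by reduction modulo $2N$. It then determines $v^2-w^2$, and hence the pair $(v,w)$.

Take $m=k+1$ and $R=3N^3$. Let $g_{pm}(d)=0$ if $d$ is a label. For $p<q\le k$, let $g_{pq}(d)=0$ if $d=a_v-a_w$ for adjacent vertices $v,w$. Let all other values be $1$. Then $\min_Ug=0$ exactly when the graph has a $k$-clique.

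Lemma 3 with $G=1$ and $\theta_0=0$ turns this into an instance with $3k(k+1)N^3$ tasks, $I_0=0$, $c_0=2A$ and polynomially bounded costs. □

For three nodes there are reductions in both directions. The *min-plus convolution* of two sequences $\alpha,\beta$ of length $n$ is the sequence $\min_{i+j=k}(\alpha_i+\beta_j)$. An algorithm is *truly subquadratic* if, for some $\varepsilon>0$, it takes time $O(n^{2-\varepsilon}\operatorname{polylog}W)$ on integer inputs of absolute value at most $W$.

**Theorem 7.** *The UCNTAP with three nodes and $I_0<c_0$ has a truly subquadratic algorithm if and only if min-plus convolution has one.*

*Proof.* (1) *Reducing convolution to allocation.* By [18, Theorem 2], it suffices to decide in truly subquadratic time whether three sequences of length $N$ satisfy $\alpha_i+\beta_j\le\gamma_{i+j}$ for all $i,j\ge0$ with $i+j<N$.

Take $R=N$. On $\{0,\dots,N-1\}$ put $g_{12}=-\alpha$, $g_{23}=-\beta$ and $g_{13}=\gamma$, and give all three functions the value $3W$ elsewhere. The answer is yes exactly when $\min_Ug\ge0$. Lemma 3 with $\theta_0=0$ gives an equivalent instance with $6N$ tasks.

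(2) *Passing to a problem in the plane.* For the converse, put $\mu=c_0-I_0>0$. We have $-|x|^2\le|y|^2-2\langle x,y\rangle$, with equality at $y=x$. Hence
$$F(-\mu)=\frac{\mu n}2+\min_yP(y),\qquad P(y)=\frac\mu2|y|^2+\sum_i\min_q(e_{iq}-\mu y_q),$$
where $y$ may range over any set containing all load vectors. From a minimizing $y$, we obtain an optimal allocation by choosing a minimizing $q$ for each task.

Let $y$ range over the real vectors with sum $n$ for which $a=y_1-y_2$ and $b=y_2-y_3$ are integers in $[-n,n]$. Then $6P$ is an integer, and $3|y|^2=n^2+a^2+b^2+(a+b)^2$.

With ties broken by index, the tasks choosing a given node are specified by two threshold conditions on differences of their execution costs. Three two-dimensional range trees, storing counts and cost sums, therefore evaluate $P$ in polylogarithmic time after near-linear preprocessing.

(3) *Reducing allocation to convolution.* As a function of $(a,b)$, the term of task $i$ is affine on each of three sectors. The sectors are bounded by rays from a common apex, along which $a$, $b$ and $a+b$, respectively, are constant.

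Consider a square that does not contain this apex. Each ray meets it in a full chord or not at all. Subtracting one hinge function for each chord leaves an affine function on the square. So, on a square containing no apex of any task,

$$P=h_1(a)+h_2(b)+h_3(a+b).\tag{5}$$

Cover the range of $(a,b)$ by $O(n^2/r^2)$ disjoint squares of $r\times r$ lattice points, where $r=\lceil n^{1/3}\rceil$. At most $n$ of them contain an apex. Search these exhaustively, using $O(nr^2)$ evaluations in total.

On each other square, $O(r)$ evaluations recover a representation (5). The mixed differences of $P$ give the second differences of $h_3$, whose affine part can be absorbed into $h_1$ and $h_2$. Two sides of the square then give $h_1$ and $h_2$. One min-plus convolution of length $O(r)$ now minimizes (5) on the square.

If convolution has exponent $2-\varepsilon$, the total time is $O(n^{5/3}+n^{2-\varepsilon/3})$, up to factors polylogarithmic in $n$ and $W$. □

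## 6. Conclusions

The threshold $I_0=c_0$ governs how often the optimal allocation can change. We have proved that (1) above it, each change requires a load transfer, and the worst case is exactly $H(n,m)$; (2) below it, three nodes already allow $\Theta(n^2/\sqrt{\log n})$ changes, five allow $\Theta(n^2)$, and $5n^2$ nodes allow almost every possible slope; and (3) below it, the problem is W[1]-hard in $m$, and for three nodes it is subquadratically equivalent to min-plus convolution. We have not determined the order of $B^-(n,4)$, which lies between $n^2/\sqrt{\log n}$ and $n^2$ up to constant factors.
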